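# MERGING THE PARALLEL BRANCHES OF A SYSTEM OF MONOTONE EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parallel methods for $N$ equilibrium problems with a common solution give each bifunction its own branch. We ask how many convex combinations of the bifunctions can replace all $N$. We consider monotone Lipschitz-type bifunctions, convex and differentiable in the second variable, on one convex set in $\mathbb R^d$ that is strictly convex or has a common solution in its interior. For every $N$, the weighted average and $\lceil\varepsilon^{-2}\ln d\rceil$ suitable members determine the system up to a relative root-mean-square residual $\varepsilon$. For fixed $\varepsilon\in(0,1)$, the order $\ln d$ is optimal among all convex combinations. Exact recovery takes $d-1$ or $d$ combinations in the worst case. If monotonicity is weakened to pseudomonotonicity, or the condition on the set is dropped, the worst case for small fixed $\varepsilon$ is at least of order $d/\ln d$.

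**Keywords.** Bilevel problems; Combination of equilibrium problems; Monotone bifunctions; Parallel methods; Random sampling.

## 1. INTRODUCTION

Let $C$ be a closed convex set and let $f:C\times C\to\mathbb R$ be a bifunction. The *equilibrium problem* of Blum and Oettli [1] asks for a point of
$$\operatorname{SOL}(f):=\{x\in C: f(x,y)\ge0\ \ \forall y\in C\}.$$
A *system* of such problems [2] asks for a point of $S:=\bigcap_{i=1}^N\operatorname{SOL}(f_i)$.

Gibali and Suleiman [3] placed a pseudomonotone system, together with a split constraint, at the lower level of a bilevel problem. When the feasible sets coincide, an iteration of their method begins with the $N$ parallel branches
$$y^i=\operatorname*{argmin}_{y\in C}\Big\{f_i(x,y)+\frac{\|y-x\|^2}{2\rho_i}\Big\},\qquad z^i=\operatorname*{argmin}_{y\in C}\Big\{f_i(y^i,y)+\frac{\|y-x\|^2}{2\rho_i}\Big\}.\tag{1.1}$$
The points $z^i$ are then averaged with positive weights $\delta_i$, and the analysis drives $\sum_i\delta_i\|x-y^i\|^2$ to zero.

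One could instead average before solving. A *mixture* is a convex combination $f_w=\sum_iw_if_i$, and each member $f_i$ counts as a mixture. Our question is:

*How many mixtures are needed so that their common solutions make the weighted residual of the whole system small?*

Earlier work concerns one mixture. Suwannaut and Kangtunyakarn [4] asserted that $\operatorname{SOL}(f_\delta)=S$ for monotone bifunctions with $S\neq\emptyset$. Ha et al. [5] disproved this. Discarding members does not work by itself either. Feldman [6] showed, already for convex minimization, that the sample size needed to control all minimizers of a sampled problem can grow linearly with the dimension. For *linear* equations, matrix concentration [7, 8] gives sample sizes logarithmic in the dimension. We know of no corresponding bound for nonlinear monotone systems.

We show that averaging and sampling succeed together. Under Assumption 3.1 below, all the problems become linear on $\operatorname{SOL}(f_\delta)$, with norms bounded by the Lipschitz-type constants. Let $K(d,\varepsilon)$ be the worst-case number of mixtures needed in $\mathbb R^d$ for relative residual $\varepsilon\in(0,1)$ under that assumption. We prove
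$$\Big(\frac1{\varepsilon^2}-1\Big)\Big\lfloor\frac{\ln d}{\ln(2e/\varepsilon^2)}\Big\rfloor\le K(d,\varepsilon)\le2+\frac{\ln d}{\varepsilon^2}.\tag{1.2}$$
For the pseudomonotone class of [3], more than $d/(100\ln d)$ mixtures can be necessary when $\varepsilon$ is a small absolute constant.

The lower bound in (1.2) uses exterior multiplication, a classical source of spaces of singular matrices [9]. The pseudomonotone example uses disjoint spherical caps as in [6], and the extreme-point argument of Beck and Fiala [10].

Section 2 collects the tools. Section 3 contains the reduction, a version for inexact solutions, and the lower bounds. Section 4 gives an example and some numerical values, and Section 5 concludes.

## 2. PRELIMINARIES

Throughout, $d\ge2$ and $C\subseteq\mathbb R^d$ is closed and convex with nonempty interior. Its normal cone at $x$ is $N_C(x)$. The weights $\delta_1,\dots,\delta_N$ are positive and sum to one. We write $t_\pm=\max\{\pm t,0\}$, and $\preceq$ denotes the semidefinite order.

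A bifunction $f$ is called

(i) *monotone* if $f(x,y)+f(y,x)\le0$ on $C\times C$;

(ii) *pseudomonotone* if $f(x,y)\ge0$ implies $f(y,x)\le0$;

(iii) of *Lipschitz type* with constants $L_1,L_2>0$ if
$$f(x,z)\le f(x,y)+f(y,z)+L_1\|x-y\|^2+L_2\|y-z\|^2\qquad\forall x,y,z\in C.$$

We put $L:=2\sqrt{L_1L_2}$. A mapping $F$ is identified with the bifunction $\langle F(x),y-x\rangle$. If $F$ is $L$-Lipschitz, then (iii) holds with $L_1=L_2=L/2$.

**Lemma 2.1** ([11, Theorem 2.3.5]). *If $F:C\to\mathbb R^d$ is continuous and monotone, then $\{x\in C:-F(x)\in N_C(x)\}$ is closed and convex.*

The next lemma is a consequence of Lieb's concavity theorem [12].

**Lemma 2.2** ([8, Corollary 3.3]). *If $H$ is a fixed symmetric matrix and $X$ is a random symmetric matrix with finitely many values, then*
$$\mathbb E\operatorname{tr}\exp(H+X)\le\operatorname{tr}\exp\big(H+\log\mathbb Ee^X\big).$$

We also need a standard computation with monotone mappings.

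**Lemma 2.3.** *Let $F$ be monotone on $C$, and let $\bar z=\sum_l\lambda_lz_l$ be a convex combination of points of $C$. Put*
$$\bar u=\sum_l\lambda_lF(z_l),\qquad s(F)=\sum_l\lambda_l\langle F(z_l),z_l-\bar z\rangle .$$
*Then $s(F)\ge0$ and*
$$s(F)+\langle\bar u-F(z),\bar z-z\rangle\ge0\qquad\forall z\in C.\tag{2.1}$$

*Proof.* We have $s(F)=\frac12\sum_{l,m}\lambda_l\lambda_m\langle F(z_l)-F(z_m),z_l-z_m\rangle$. The left side of (2.1) equals $\sum_l\lambda_l\langle F(z_l)-F(z),z_l-z\rangle$. $\square$

## 3. MAIN RESULTS

**Assumption 3.1.**

- (A1) $S\ne\emptyset$. Each $f_i$ vanishes on the diagonal, is convex in its second variable, and is of Lipschitz type with constants $L_1,L_2$. There is a continuous $F_i:C\to\mathbb R^d$ with $f_i(x,y)=\langle F_i(x),y-x\rangle+o(\|y-x\|)$ as $y\to x$ in $C$.
- (A2) Each $f_i$ is monotone.
- (A3) Either $S\cap\operatorname{int}C\neq\emptyset$, or the boundary of $C$ contains no segment.

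Write $F_w=\sum_iw_iF_i$. Condition (A1) gives
$$f_i(x,y)\ge\langle F_i(x),y-x\rangle,\qquad \operatorname{SOL}(f_w)=\{x\in C:-F_w(x)\in N_C(x)\}.\tag{3.1}$$
Hence (A2) makes each $F_i$ monotone. The mappings $F_i$ need not be Lipschitz.

**Definition 3.1.** For a system satisfying (A1), the *residual* at $x\in C$ is
$$r(x)=\Big(\sum_{i=1}^N\delta_i\operatorname{dist}^2\big(-F_i(x),N_C(x)\big)\Big)^{1/2}.$$
A family of mixtures is an *$\varepsilon$-reduction* if each of its common solutions $x$ satisfies
$$r(x)\le\varepsilon L\operatorname{dist}(x,S).$$
We denote by $K(d,\varepsilon)$ the least $k\geq1$ such that every system in $\mathbb R^d$ satisfying Assumption 3.1, with any $N$ and $\delta$, has an $\varepsilon$-reduction with at most $k$ mixtures.

**Remark 3.1.** Every point of $S$ solves every mixture, so a $0$-reduction has exactly $S$ as its set of common solutions. Moreover, monotonicity of the subdifferential shows that $\|x-y^i\|\le\rho_i\operatorname{dist}(-F_i(x),N_C(x))$ in (1.1). Thus $r$ controls the quantity used in [3].

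**Algorithm 3.1** (Average and sample).

**Step 1:** Form $f_\delta=\sum_i\delta_if_i$.

**Step 2:** Draw $i_1,\dots,i_k$ independently from the distribution $\delta$.

**Step 3:** Return the system $f_\delta,f_{i_1},\dots,f_{i_k}$. Denote its set of common solutions by $\widehat S$.

The following lemma explains the role of Step 1.

**Lemma 3.1.** *Let Assumption 3.1 hold, and suppose that $D:=\operatorname{SOL}(f_\delta)$ has more than one point. Put $V=\operatorname{span}(D-D)$. There are linear maps $M_i:V\to\mathbb R^d$ such that*

(a) *$F_i(x)=M_i(x-x^*)$ for all $x\in D$ and $x^*\in S$, and $\langle M_iv,v\rangle=0$ for all $v\in V$;*

(b) *a point $x\in D$ belongs to $\operatorname{SOL}(f_i)$ if and only if $F_i(x)=0$;*

(c) $\|M_i\|\le L$.

*Proof.* (a) The set $D$ is convex by Lemma 2.1 and meets $\operatorname{int}C$ by (A3). Its relative interior $\operatorname{ri}D$ therefore lies in $\operatorname{int}C$. So $F_\delta=0$ on $\operatorname{ri}D$, and on $D$ by continuity.

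Let $x^*\in S$. The functions $\langle F_i(x^*),\cdot-x^*\rangle$ are nonnegative on $C$, and their $\delta$-average is zero. Each therefore vanishes on $C$, which gives $F_i(x^*)=0$.

For $x,y\in D$, the nonnegative numbers $\langle F_i(x)-F_i(y),x-y\rangle$ also have average zero. Hence
$$\langle F_i(x)-F_i(y),x-y\rangle=0\qquad\forall x,y\in D.\tag{3.2}$$
Apply Lemma 2.3 to $F_i$ and points of $\operatorname{ri}D$. By (3.2), $s(F_i)=0$. Take $z=\bar z+tv$ in (2.1), with $v\in\mathbb R^d$ arbitrary, divide by $t$, and let $t\downarrow0$. This gives $F_i(\bar z)=\bar u$. Thus $F_i$ is affine on $\operatorname{ri}D$, and hence on $D$. Let $M_i$ be its linear part. Every vector of $V$ is a multiple of a vector of $D-D$, so (a) follows.

(b) Only the "only if" part for $x\notin S$ remains. By (A3), there is $x^*\in S$ with $(x+x^*)/2\in\operatorname{int}C$. The function $\langle F_i(x),\cdot-x\rangle$ is nonnegative on $C$, and by (a) it vanishes at this interior point. So $F_i(x)=0$.

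(c) Fix $x\in\operatorname{ri}D$, $y\in D$ and $v\in\mathbb R^d$. Put $u=x-y$ and
$$g(a,b)=f_i(a,b)-\langle F_i(y),b-a\rangle .$$
Then $g$ is monotone, convex in $b$, and of Lipschitz type with constants $L_1,L_2$. For $t\in[0,1]$, let $x_t=y+tu$. By (3.1) and (a),
$$g(x_t,b)\ge t\langle M_iu,b-x_t\rangle\qquad\forall b\in C.\tag{3.3}$$
In particular $g(x_t,x_s)\ge0$. Monotonicity then forces $g(x_t,x_s)=0$ for all $s,t\in[0,1]$.

Choose $h\in(0,1)$ with $x+hv\in C$, and set
$$z_t=y+t(u+hv),\qquad\varphi(t)=\frac{g(x_t,z_t)}t,\qquad\Gamma=L_1\|u\|^2+L_2\|v\|^2.$$
Let $0<s\le1$ and $t=(1-h)s$. Since $g(x_t,z_0)=0$, convexity gives $\varphi(t)\le g(x_t,z_s)/s$. The Lipschitz-type inequality for $x_t,x_s,z_s$ gives $g(x_t,z_s)\le g(x_s,z_s)+h^2s^2\Gamma$. Therefore
$$\varphi((1-h)s)\le\varphi(s)+h^2s\Gamma .$$
Summing over $s=1,1-h,(1-h)^2,\dots$ yields $\varphi((1-h)^n)\le\varphi(1)+h\Gamma$ for every $n$.

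By (3.3), $\varphi(t)\ge th\langle M_iu,v\rangle$, and the right side tends to zero with $t$. Consequently,
$$0\le g(x,x+hv)+h\Gamma.$$
Divide by $h$ and let $h\downarrow0$ to obtain
$$-\langle M_iu,v\rangle\le L_1\|u\|^2+L_2\|v\|^2.$$
The choice $v=-M_iu/(2L_2)$ gives $\|M_iu\|\le L\|u\|$. Since $x\in\operatorname{ri}D$, the multiples of the vectors $u=x-y$ fill $V$. $\square$

The next lemma applies the method of [8] with a nonscalar shift.

**Lemma 3.2.** *Let $0\preceq T_i\preceq I$ be symmetric operators on a Euclidean space of dimension at most $d$, and put $\Sigma=\sum_i\delta_iT_i$. Draw $i_1,\dots,i_k$ as in Step 2, and let $0<p\le1$. Each of the following holds with probability greater than $1-p$:*

(a) *$\langle\Sigma v,v\rangle\le\big(1-(p/d)^{1/k}\big)\|v\|^2$ for all $v\in\bigcap_j\ker T_{i_j}$;*

(b) $\displaystyle\frac12\Sigma\preceq\frac1k\sum_jT_{i_j}+\frac{\ln(d/p)}kI$.

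*Proof.* For $s>0$, put $\theta=1-e^{-s}$ and
$$Y_s=-k\log(I-\theta\Sigma)-s\sum_jT_{i_j}.$$
Convexity of the exponential gives $e^{-sT_i}\preceq I-\theta T_i$. The logarithm is operator monotone, so $\log\mathbb Ee^{-sT_{i_j}}\preceq\log(I-\theta\Sigma)$. Applying Lemma 2.2 $k$ times, we get
$$\mathbb E\operatorname{tr}e^{Y_s}\le d.\tag{3.4}$$

(a) Let $\Lambda$ be the maximum of $\langle\Sigma v,v\rangle$ over the unit ball of $\bigcap_j\ker T_{i_j}$. If $\Lambda>0$, it is attained at a unit vector $v$, and Jensen's inequality gives
$$\operatorname{tr}e^{Y_s}\ge e^{\langle Y_sv,v\rangle}\ge(1-\theta\Lambda)^{-k}.$$
Letting $s\to\infty$ in (3.4), we obtain $\mathbb E\big[\mathbf 1_{\{\Lambda>0\}}(1-\Lambda)^{-k}\big]\le d$. When (a) fails, the integrand exceeds $d/p$. This has probability less than $p$.

(b) By (3.4), $Y_1\preceq\ln(d/p)I$ with probability greater than $1-p$. For $s=1$ we also have $-\log(I-\theta\Sigma)\succeq\theta\Sigma\succeq\Sigma/2$. $\square$

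We can now prove the reduction theorem.

**Theorem 3.1.** *Let Assumption 3.1 hold and let $0<p\le1$. With probability greater than $1-p$, the output of Algorithm 3.1 satisfies*
$$r(x)^2\le\big(1-(p/d)^{1/k}\big)L^2\operatorname{dist}^2(x,S)\le\frac{\ln(d/p)}kL^2\operatorname{dist}^2(x,S)\qquad\forall x\in\widehat S.\tag{3.5}$$
*In particular, some choice of $i_1,\dots,i_k$ satisfies (3.5) with $p=1$.*

*Proof.* If $\operatorname{SOL}(f_\delta)$ is a singleton, then $\widehat S=S$. Otherwise, apply Lemma 3.2(a) on $V$ to $T_i=M_i^*M_i/L^2$. Lemma 3.1(c) ensures that $T_i\preceq I$.

Let $x\in\widehat S$ and $v=x-P_Sx\in V$, where $P_S$ is the metric projection. Lemma 3.1(a) and (b) give $M_{i_j}v=F_{i_j}(x)=0$ for every $j$. Moreover,
$$r(x)^2\le\sum_i\delta_i\|M_iv\|^2=L^2\langle\Sigma v,v\rangle.$$
This proves the first inequality. The second follows from $1-e^{-t}\le t$. $\square$

For the bilevel problem of [3], let $A$ be a linear map from $\mathbb R^d$ to a Hilbert space, and let $Q$ be a closed convex subset of that space. Let $B$ be $\beta$-strongly monotone and Lipschitz. Suppose that $\Omega=S\cap A^{-1}(Q)\ne\emptyset$, and put $\widehat\Omega=\widehat S\cap A^{-1}(Q)$. Denote by $x^*$ and $\hat x$ the unique solutions of the variational inequalities for $B$ over $\Omega$ and $\widehat\Omega$.

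**Corollary 3.1.** *Let Assumption 3.1 and (3.5) hold. Then $A\hat x\in Q$, $\langle B(\hat x),y-\hat x\rangle\ge0$ for all $y\in\Omega$, and*
$$r(\hat x)\le\frac{L\|B(x^*)\|}{\beta}\sqrt{\frac{\ln(d/p)}k}.$$
*Suppose also that $r\ge\mu\operatorname{dist}(\cdot,S)$ near $S$ for some $\mu>0$, and that $k>(L/\mu)^2\ln(d/p)$. Then $\widehat S=S$ and $\hat x=x^*$.*

*Proof.* The first two assertions follow from $\hat x\in\widehat\Omega$ and $\Omega\subseteq\widehat\Omega$. They imply
$$\beta\|\hat x-x^*\|^2\le\langle B(\hat x)-B(x^*),\hat x-x^*\rangle\le\|B(x^*)\|\,\|\hat x-x^*\|,$$
and (3.5) gives the bound on $r(\hat x)$. If the convex set $\widehat S$ were larger than $S$, it would contain points outside $S$ in every neighborhood of $S$. At such points, (3.5) contradicts the error bound. $\square$

For Lipschitz mappings on the whole space, the reduction tolerates inexact solutions. The proof replaces Lemma 3.1 by approximate affinity, in the spirit of Bruck's work on nonexpansive mappings [13].

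**Theorem 3.2.** *Let $F_1,\dots,F_N$ be monotone and $L$-Lipschitz on $C=\mathbb R^d$, with a common zero $x^*$. Fix $R,\eta>0$ and $p\in(0,1)$. Put $\underline\delta=\min_i\delta_i$ and $\hat r(x)^2=\frac1k\sum_j\|F_{i_j}(x)\|^2$. With probability greater than $1-p$, every $x$ with $\|x-x^*\|\le R$ and $\|F_\delta(x)\|\le\eta$ satisfies*
$$r(x)\le\sqrt2\,\hat r(x)+2LR\sqrt{\frac{\ln(d/p)}k}+28\,d\sqrt{\frac{LR\eta}{\underline\delta}}.$$

*Proof.* Normalize so that $x^*=0$ and $L=R=1$. Put $a=\ln(d/p)/k$, $\tau=(\eta/\underline\delta)^{1/2}$ and
$$Z=\{x:\|x\|\le1,\ \|F_\delta(x)\|\le\eta\}.$$
The set $Z$ is a compact neighborhood of $0$. Since $r\le1$ on $Z$, we may assume $a\le1$.

Apply Lemma 2.3 to points of $Z$. We have
$$\sum_i\delta_is(F_i)=s(F_\delta)\le\eta\Big(\sum_l\lambda_l\|z_l-\bar z\|^2\Big)^{1/2}\le\eta,$$
so $s(F_i)\le\tau^2$. With $v=\bar u-F_i(\bar z)$ and $z=\bar z+v/2$, inequality (2.1) gives $s(F_i)\ge\frac12\|v\|^2-\frac14\|v\|^2$. Hence $\|\bar u-F_i(\bar z)\|\le2\tau$.

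Given real coefficients with $\sum_l|c_l|=1$, apply this estimate to their positive and negative parts, placing the unused weight at $0$. The Lipschitz condition and homogeneity then give, for all $z_l\in Z$ and all real $c_l$,
$$\Big\|\sum_lc_lF_i(z_l)\Big\|\le\Big\|\sum_lc_lz_l\Big\|+4\tau\sum_l|c_l|.\tag{3.6}$$

Choose $z_1,\dots,z_d\in Z$ maximizing $|\det(z_1,\dots,z_d)|$. For $c\in\mathbb R^d$, define
$$Xc=\sum_lc_lz_l,\qquad M_ic=\sum_lc_lF_i(z_l),\qquad\|c\|_*^2=2\|Xc\|^2+32\tau^2d\|c\|^2.$$
By (3.6), $\|M_ic\|\le\|c\|_*$. Apply Lemma 3.2(b) in the Euclidean norm $\|\cdot\|_*$. With probability greater than $1-p$,
$$\sum_i\delta_i\|M_ic\|^2\le\frac2k\sum_j\|M_{i_j}c\|^2+2a\|c\|_*^2\qquad\forall c.\tag{3.7}$$

By Cramer's rule, each $x\in Z$ equals $Xc$ with all $|c_l|\le1$. Then $\sqrt2\|c\|_*\le2+8\tau d$, and (3.6) gives $\|F_i(x)-M_ic\|\le4\tau(d+1)\le8\tau d$. Taking square roots in (3.7), we conclude that
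$$r(x)\le8\tau d+\sqrt2\big(\hat r(x)+8\tau d\big)+\sqrt a\,(2+8\tau d)\le\sqrt2\,\hat r(x)+2\sqrt a+28\tau d.\qquad\square$$

We turn to lower bounds. They allow the mixtures to be chosen with full knowledge of the system.

**Lemma 3.3.** *Let $1\le k<N$ and $d\ge\binom{N+1}{k+1}$. There are $N$ skew linear maps of norm one on $C=\mathbb R^d$ with the following property for equal weights. Any $k$ mixtures have a common solution $x$ with $\operatorname{dist}(x,S)=1$ and $r(x)^2=1-k/N$.*

*Proof.* Let $E_i:\Lambda^k\mathbb R^N\to\Lambda^{k+1}\mathbb R^N$ be exterior multiplication by the $i$th basis vector. On $\Lambda^k\mathbb R^N\oplus\Lambda^{k+1}\mathbb R^N$, which has dimension $\binom{N+1}{k+1}$, put
$$F_i(\xi,\zeta)=(-E_i^*\zeta,\ E_i\xi).$$
This map is skew and has norm one. Counting indices in the standard basis gives
$$\sum_i\|F_i(\xi,\zeta)\|^2=(N-k)\|\xi\|^2+(k+1)\|\zeta\|^2,$$
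so $S=\{0\}$.

Given weight vectors $w^1,\dots,w^k$, choose orthonormal $u_1,\dots,u_k$ whose span contains them. Put $\xi=u_1\wedge\dots\wedge u_k$. Then $F_{w^j}(\xi,0)=(0,w^j\wedge\xi)=0$ for all $j$, so $x=(\xi,0)$ is as required. For larger $d$, extend the maps by zero. $\square$

**Remark 3.2.** For equally weighted $L$-Lipschitz mappings on the whole space with a common zero, keeping any $k$ members is trivially a $\sqrt{1-k/N}$-reduction. By Lemma 3.3, if the dimension is unrestricted, no $k$ mixtures have a better worst-case guarantee. So Theorem 3.1 must depend on $d$.

**Theorem 3.3.** *For $0<\varepsilon<1$,*
$$\Big(\frac1{\varepsilon^2}-1\Big)\Big\lfloor\frac{\ln d}{\ln(2e/\varepsilon^2)}\Big\rfloor\le K(d,\varepsilon)\le1+\Big\lceil\frac{\ln d}{-\ln(1-\varepsilon^2)}\Big\rceil.\tag{3.8}$$
*In particular, (1.2) holds. Moreover, $d-1\le K(d,0)\le d$.*

*Proof.* The upper bound in (3.8) is Theorem 3.1 with $p=1$.

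Let $q$ be the integer part in the lower bound. We may assume $q\geq1$. Put $N=\lceil q/\varepsilon^2\rceil-1$ and $k=N-q\ge0$. Then $1-k/N=q/N>\varepsilon^2$, and
$$\binom{N+1}{k+1}=\binom{N+1}q\le\Big(\frac{e(N+1)}q\Big)^q\le\Big(\frac{2e}{\varepsilon^2}\Big)^q\le d.$$
Hence $K(d,\varepsilon)\ge k+1\ge q(\varepsilon^{-2}-1)$, by Lemma 3.3 if $k\geq1$ and trivially if $k=0$.

For $d\ge3$, Lemma 3.3 with $N=d-1$ and $k=d-2$ gives $K(d,0)\ge d-1$. For $d=2$ this bound is trivial.

It remains to prove $K(d,0)\le d$. We may assume that Lemma 3.1 applies. Choose maps $M_i$ one at a time, each shrinking the common kernel of those chosen so far, until that kernel equals $\bigcap_{i=1}^N\ker M_i$. The chosen members and $f_\delta$ form a $0$-reduction. At most $\dim V$ members are chosen. If $V=\mathbb R^d$, the first chosen map is nonzero and skew, so it has rank at least two. In every case at most $d-1$ members are chosen. $\square$

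For reductions of the form used in Algorithm 3.1, a standard covering argument shows that even the leading constant in the upper bound (3.8) is sharp.

**Proposition 3.1.** *Fix $\varepsilon\in(0,1)$. For every large $k$, there is a system of skew linear maps on $\mathbb R^d$ with*
$$\ln d=-k\ln(1-\varepsilon^2)+O(\ln k)$$
*for which $f_\delta$ together with $k$ members is never an $\varepsilon$-reduction.*

*Proof.* Put $n=k^3$ and $a=\lfloor\varepsilon^2n\rfloor+1$. A uniformly random $a$-subset of $\{1,\dots,n\}$ misses a fixed $k$-subset with probability
$$\pi=\prod_{l=0}^{k-1}\Big(1-\frac a{n-l}\Big)=(1-\varepsilon^2)^k(1+o(1)).$$
Let $m=\lceil k\ln n/\pi\rceil$. Since $\binom nk(1-\pi)^m<1$, there are $a$-subsets $I_1,\dots,I_m$ such that every $k$-subset misses one of them.

On $(\mathbb R^2)^m$, let $J_i$ act on the $b$th plane as a quarter turn if $i\in I_b$, and as zero otherwise. Give the $2n$ maps $\pm J_i$ equal weights. Their average is zero, $L=1$ and $S=\{0\}$. Any $k$ members vanish on one of the planes, and a unit vector in that plane has $r^2=a/n>\varepsilon^2$. $\square$

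Finally, we show that the logarithmic bound needs both (A2) and (A3).

**Theorem 3.4.** *There is an absolute constant $\varepsilon_0>0$ with the following property. If $1\le k\le d/(100\ln d)$, then each class below contains a system of Lipschitz mappings in $\mathbb R^d$ that satisfies (A1) and has no $\varepsilon_0$-reduction with $k$ mixtures:*

(a) *pseudomonotone systems on a ball whose center is a common solution;*

(b) *monotone systems on a half-ball.*

*Proof.* Let $N=2k$, with equal weights, and let $m=d-N-1$.

*Auxiliary functions.* A *label* is a pair $\sigma=(s,\gamma)$ with
$$s\in\{-1,1\}^N,\qquad\gamma\in\Big\{0,\frac1{25N},\frac2{25N},\dots,1\Big\}^N.$$
There are $(50N+2)^N$ labels, and the bound on $k$ gives $m\ge16N\ln(50N+2)$. By Hoeffding's inequality, two independent normalized random sign vectors in $\mathbb R^m$ have inner product above $1/2$ with probability at most $e^{-m/8}$. A union bound therefore provides unit vectors $a_\sigma\in\mathbb R^m$ with pairwise inner products at most $1/2$.

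For $z=(y,b)\in\mathbb R^m\times\mathbb R^N$, define
$$h_{i,\sigma}(z)=\Big(\langle y,a_\sigma\rangle-24+\gamma_i+\frac{b_i}{25}\Big)_+,\qquad g_i^\pm=\sum_{\sigma:\ s_i=\pm1}h_{i,\sigma}^2 .$$
The functions $g_i^\pm$ are nonnegative, convex and continuously differentiable.

If $\|z\|\le25$, then $h_{i,\sigma}(z)>0$ requires $\langle y,a_\sigma\rangle>22$. This holds for at most one label, because $25\sqrt3<44$. On this ball, therefore, $g_i^+g_i^-=0$. The functions $g_i^\pm$ and their gradients are bounded and Lipschitz there, with absolute constants. They vanish near $0$.

For each $u\in[-1,1]^N$, there is a point $z(u)$ with
$$\|z(u)\|<25,\qquad g_i^\pm(z(u))=(u_i)_\pm\quad\forall i.\tag{3.9}$$
Indeed, choose $s_i$ with $s_i|u_i|=u_i$, and write $\sqrt{|u_i|}=\gamma_i+b_i/25$ with $\gamma_i$ in the grid and $0\le b_i\le1/N$. Then $z(u)=(24a_\sigma,b)$ satisfies (3.9).

*Choice of $u$.* Given weight vectors $w^1,\dots,w^k$, let $u$ be an extreme point of
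$$\{u\in[-1,1]^N:\langle w^j,u\rangle=0\ \ \forall j\}.$$
At least $N-k=N/2$ of its coordinates equal $\pm1$. Replacing $u$ by $-u$ if necessary, we may assume that at least $N/4$ equal $1$. Put $\bar x=(z(u),0)\in\mathbb R^d$.

**CASE (a).** On the ball of radius $25$ in $\mathbb R^d$, with points $x=(z,t)$, define
$$F_i(z,t)=\big(t_+\nabla g_i^-(z)+t_-\nabla g_i^+(z),\ \ t+g_i^+(z)-g_i^-(z)\big).$$
These mappings have an absolute Lipschitz constant and vanish at $0$.

We check pseudomonotonicity, omitting the index $i$. The mapping
$$G(z,t)=\big(t\nabla g^-(z),\ t-g^-(z)\big)$$
is monotone for $t\ge0$. Indeed, with $\Delta(z',z)=g^-(z')-g^-(z)-\langle\nabla g^-(z),z'-z\rangle\ge0$,
$$\langle G(x)-G(x'),x-x'\rangle=(t-t')^2+t\,\Delta(z',z)+t'\Delta(z,z').\tag{3.10}$$
Where $g^+>0$, both $g^-$ and $\nabla g^-$ vanish. Hence $F=(1+g^+/t)\,G$ for $t>0$.

Suppose that $\langle F(x),x'-x\rangle\ge0$. We show that $\langle F(x'),x'-x\rangle\ge0$.

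- If $t=t'=0$, both inner products are zero.
- If $t>0$ and $t'\ge0$, then $\langle G(x),x'-x\rangle\ge0$. By monotonicity, $\langle G(\cdot),x'-x\rangle\ge0$ on $[x,x')$. The same then holds for $F$ there, and at $x'$ by continuity.
- If $t=0<t'$, the hypothesis says that $g^+(z)\ge g^-(z)$. Thus $g^-(z)=0$ and $G(x)=0$. Monotonicity gives $\langle G(x'),x'-x\rangle\ge0$, which suffices.

Reflecting $t$ and exchanging $g^+$ with $g^-$ handles the mirror cases. If $tt'<0$, split the segment where it crosses $t=0$ and apply two of these cases in succession. So $F$ is pseudomonotone.

By (3.9), $F_i(\bar x)=(0,u_i)$. The interior point $\bar x$ therefore solves all $k$ mixtures, while $r(\bar x)\ge1/\sqrt2$ and $\operatorname{dist}(\bar x,S)\le25$.

**CASE (b).** On the half $\{t\ge0\}$ of the same ball, take
$$F_i(z,t)=\big(t\nabla g_i^+(z),\ \tfrac12-g_i^+(z)\big).$$
The computation in (3.10), without the term $(t-t')^2$, shows monotonicity. The Lipschitz constant is absolute, and $0\in S$.

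Since $\langle w^j,u\rangle=0$, we have $\sum_iw^j_i(u_i)_+=\frac12\sum_iw_i^j|u_i|\le\frac12$. So $\bar x$ sol
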